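# Almost Sure Stability of Heavy-Tailed SGD with General Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with $\alpha$-stable noise is known to be stable in the 1-Wasserstein distance on dissipative non-convex losses. A quadratic example shows that the $p$-Wasserstein distance can be infinite for $p>\alpha$. We show that neither heavy tails nor non-convexity is by itself an obstruction to stronger stability. The outputs for all datasets and all initial points can be generated from one random seed so that, for every value of the seed, the output is Lipschitz in the dataset and forgets the initial point exponentially fast. The constants are uniform in time and in the step-size. In law, the algorithm is therefore a mixture of deterministic $O(1/n)$-stable algorithms. If replacing a data point changes its gradient by $O(1+|\theta|^\gamma)$, we obtain $p$-Wasserstein stability of order $1/n$ whenever $p\gamma<\alpha$, and this range is sharp. For $\gamma=0$ it includes $p=\infty$, although the noise has infinite variance.

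## 1 Introduction

Consider a loss $f(\theta,x)$, with parameter $\theta\in\mathbb R^d$ and data point $x\in\mathcal X$. Given an i.i.d. sample $X_n=(x_1,\dots,x_n)$ from a distribution $\mathcal D$, the population and empirical risks are
$$F(\theta)=\mathbb E_{x\sim\mathcal D}f(\theta,x),\qquad \hat F(\theta,X_n)=\frac1n\sum_{i=1}^n f(\theta,x_i).$$
A standard model for the heavy-tailed behavior of stochastic gradient descent (SGD) is the stochastic differential equation (SDE)
$$d\theta_t=-\nabla\hat F(\theta_t,X_n)\,dt+d\mathrm L_t^\alpha,\qquad \theta_0=w,\tag{1}$$
where $\mathrm L^\alpha$ is a rotationally symmetric $\alpha$-stable Lévy process and $1<\alpha<2$.

After the least-squares analysis in [2], Raj, Zhu, Gürbüzbalaban and Şimşekli [1] treated (1) for smooth dissipative losses. They proved that replacing one data point moves the law of $\theta_t$ by $O(1/n)$ in the Wasserstein distance $\mathcal W_1$, uniformly in time. This bounds the generalization error of Lipschitz surrogate losses. They also gave a quadratic loss for which $\mathcal W_p$ is infinite for $p>\alpha$ [1, §3.3].

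Later work obtained bounds for momentum [3], for noise with finite variance [4], in weighted total variation [5], and in Rényi divergence, where uniformity in time rests on a fractional Poincaré inequality [6]. These bounds compare two laws at a time. They allow an event of small probability on which the two outputs lie in different wells of the loss, and an event of probability $1/n$ already contributes $n^{-1/p}$ to $\mathcal W_p$.

A similar loss appears in the dependence on the initial point. Wang [7] bounds $\mathcal W_p$ between solutions started at $w$ and $\hat w$ by $C_pe^{-\lambda t/p}\max\{|w-\hat w|^{1/p},|w-\hat w|\}$. Wasserstein contraction without global dissipativity has recently been studied further for Brownian noise [8, 9].

For strongly convex losses much more is true. If all datasets share the same noise, every realization is stable, simultaneously for all pairs of datasets. We ask whether some other way of sharing randomness achieves this for non-convex losses, and what causes the infinite distance in [1, §3.3]. Our contributions are the following.

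- Under the assumptions of [1], we realize all outputs of (1) on one probability space so that every realization is Lipschitz in the dataset and exponentially contracting in the initial point (Theorem 3). This gives an $O(1/n)$ generalization bound for each seed, measured by the training loss itself.
- We determine the range of $p$-Wasserstein stability. It is $p\gamma<\alpha$, where $\gamma$ is the growth exponent of the gradient's sensitivity to the data. The example of [1] has $\gamma=1$. Ridge-regularized smooth Lipschitz losses have $\gamma=0$ and are $O(1/n)$-stable in $\mathcal W_\infty$.
- We prove the same bounds for the Euler–Maruyama scheme, with no additive discretization error.

To our knowledge, the simultaneous realization is new, as are time-uniform $O(1/n)$ bounds in $\mathcal W_p$, $p>1$, for (1) on this non-convex class.

The construction corrects a contractive reference chain by Moser's flow [10]. Representations of Markov kernels by regular random maps, including by Moser's method, appear in [11, 12]. The difficulty here is to make the maps contract on all of $\mathbb R^d$ and depend Lipschitz continuously on the drift. Flows have also been used to build Lipschitz transport maps for log-concave measures and their perturbations [13, 14], and comparison with a reference diffusion is used in [9]. Our density estimates are Euler-scheme versions of bounds proved for SDEs by Menozzi and Zhang [15].

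## 2 Notations and Technical Background

**Norms.** We write $|\cdot|$ for the Euclidean norm and the associated operator norms, and $\langle z\rangle=(1+|z|^2)^{1/2}$. For a vector or matrix field $u$, let
$$\|u\|_\gamma=\sup_z|u(z)|/\langle z\rangle^\gamma.$$
The symbol $\asymp$ denotes equality up to constant factors.

**Wasserstein distance.** For $p\in[1,\infty]$, $\mathcal W_p(\mu,\hat\mu)$ is the infimum of $\|U-\hat U\|_{L^p}$ over couplings $U\sim\mu$, $\hat U\sim\hat\mu$. It can be finite even when neither law has a $p$-th moment.

**Algorithmic stability.** Two datasets are neighbors if they differ in one entry. A deterministic algorithm $\mathcal A$ is $\varepsilon$-uniformly stable for a loss $\ell$ if $|\ell(\mathcal A(X_n),x)-\ell(\mathcal A(\hat X_n),x)|\le\varepsilon$ for all neighbors and all $x$. Its expected generalization error for $\ell$ is then at most $\varepsilon$ in absolute value [16, 17].

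**Stable processes.** We normalize by $\mathbb E e^{i\xi\cdot \mathrm L_t^\alpha}=e^{-t|\xi|^\alpha}$ and use three classical facts [18, 19]. First, $\mathrm L_t^\alpha=W(S_t)$ for a standard Brownian motion $W$ and an independent $\alpha/2$-stable subordinator $S$ whose law does not depend on $d$. Second, the density $\varrho_t$ of $\mathrm L_t^\alpha$ satisfies
$$\varrho_t(z)\asymp t\,(t^{1/\alpha}+|z|)^{-d-\alpha}.\tag{2}$$
Third, for all $r,T>0$,
$$\mathbb P\Big(\sup_{s\le T}|\mathrm L_s^\alpha|>r\Big)\le CTr^{-\alpha},\qquad \mathbb P\Big(\sup_{s\le T}|\mathrm L_s^\alpha|\le r\Big)>0.\tag{3}$$

## 3 Main Results

We first state the representation theorem for (1) and its consequences for generalization. We then identify the feasible Wasserstein exponents and turn to discrete time. The proofs are in the Appendix.

### 3.1 Assumptions

Let $f$ be measurable and let $\mathsf d$ be any metric on $\mathcal X$. Put
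$$\rho(X_n,\hat X_n)=\frac1n\sum_{i=1}^n\mathsf d(x_i,\hat x_i).$$
If $\mathcal X$ has diameter $D$, then $\rho\le D/n$ for neighbors.

**Assumption 1.** There are $K_2>0$ and $\gamma\in[0,1]$ such that, for all $\theta,x,\hat x$,
$$|\nabla f(\theta,x)-\nabla f(\theta,\hat x)|\le K_2\,\mathsf d(x,\hat x)\langle\theta\rangle^\gamma.$$

**Assumption 2.** Each $f(\cdot,x)$ is $C^3$. There are $m>0$, $L\ge1$ and $B,K,M\ge0$ such that $|\nabla f(0,x)|\le B$, $|\nabla^2f|\le L$, $|\nabla^3f|\le M$, and
$$\big(\nabla f(\theta,x)-\nabla f(\hat\theta,x)\big)\cdot(\theta-\hat\theta)\ge m|\theta-\hat\theta|^2-K.$$

Assumption 2 is that of [1], with the dissipativity inequality oriented so that the drift $-\nabla f$ is confining. The pseudo-Lipschitz condition of [1] implies Assumption 1 with $\gamma=1$ and the Euclidean metric.

With the discrete metric, $\gamma=0$ covers every loss $\frac m2|\theta|^2+f_0(\theta,x)$ in which the first three derivatives of $f_0$ are bounded. Regularized logistic and sigmoid losses with bounded features are examples.

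Both assumptions hold throughout. The constants $C,\lambda>0$ depend only on $(d,\alpha,B,m,K,L,M)$ and may change from line to line. A constant $C_T$ may also depend on $T$.

### 3.2 Continuous-Time Dynamics

Let $\mu_t^{w,X_n}$ be the law of $\theta_t$ in (1). For $t=\infty$ it denotes the unique invariant law, and $e^{-\lambda t}=0$.

**Theorem 3.** For every $t\in[0,\infty]$, there is a probability space carrying a random variable $Z\ge1$ and random vectors $\Theta(w,X_n)\sim\mu_t^{w,X_n}$ with the following properties. We have $\mathbb P(Z>r)\le Cr^{-\alpha}$, and at every point of the probability space, simultaneously for all $n,w,\hat w,X_n,\hat X_n$,
$$|\Theta(w,X_n)|\le C\big(Z+e^{-\lambda t}|w|\big),\tag{4}$$
$$|\Theta(w,X_n)-\Theta(\hat w,X_n)|\le Ce^{-\lambda t}|w-\hat w|,\tag{5}$$
$$|\Theta(w,X_n)-\Theta(w,\hat X_n)|\le CK_2\,\rho(X_n,\hat X_n)\big(Z+e^{-\lambda t}|w|\big)^\gamma.\tag{6}$$

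We call a point of this probability space a *seed*. For $\gamma=0$, the right side of (6) does not depend on the seed.

For large $t$, (5) makes $\Theta(\cdot,X_n)$ a $\frac12$-contraction. Composing independent copies shows that $(\theta_{kt})_{k\ge0}$ is, in law, an iteration of i.i.d. strict Euclidean contractions, however many local minima the loss has.

Sharing the noise in (1) does not give the theorem. Take $f(\theta,x)=\theta^2/2-2\log\cosh\theta-x\theta$, $w=0$, and neighbors with means $\pm1/n$. The two noiseless flows converge to points above $1$ and below $-1$. By (3) and Gronwall's inequality, for each $n$ there is a time at which the solutions with shared noise are more than $1$ apart with positive probability.

**Generalization bound.** The training loss grows quadratically and need not be integrable under the output law, which is one reason for using surrogates. Fixing the seed removes this difficulty.

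**Corollary 4.** Let $t=\infty$, let $\mathcal X$ have diameter $D$, and suppose $\mathbb E|f(0,x)|<\infty$. For every seed,
$$\Big|\mathbb E_{X_n}\big[\hat F(\Theta(X_n),X_n)-F(\Theta(X_n))\big]\Big|\le\frac{C(K_2D)^2Z^{2\gamma}}{n}.$$
Moreover, for every seed and $\delta\in(0,1)$, two independent samples $X_n,X_n'$ satisfy, with probability at least $1-\delta$,
$$|\Theta(X_n)-\Theta(X_n')|\le CK_2DZ^\gamma\sqrt{\log(e/\delta)/n}.$$

The second bound says that retraining on fresh data with the same seed reproduces the parameter, with sub-Gaussian error. Its proof needs one coupling for all datasets at once.

**Constants in Theorem 3.** The constants do not depend on $t$, $n$ or the data. We make no claim about their size as functions of $d$ and $\alpha$. The maps $\Theta$ describe the law of the unchanged algorithm, and we do not claim that they can be computed efficiently.

### 3.3 Feasibility of the $p$-Wasserstein Distance

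Integrating the tail bound gives $\mathbb EZ^s\le C/(\alpha-s)$ for $0\le s<\alpha$. Taking $L^p$ norms in (6) therefore proves the following.

**Corollary 5.** For $t\in[0,\infty]$ and $1\le p<\infty$ with $p\gamma<\alpha$,
$$\mathcal W_p\big(\mu_t^{w,X_n},\mu_t^{w,\hat X_n}\big)\le\frac{CK_2\langle w\rangle^\gamma}{(\alpha-p\gamma)^{1/p}}\,\rho(X_n,\hat X_n).$$
If $\gamma=0$, then also $\mathcal W_\infty\big(\mu_t^{w,X_n},\mu_t^{w,\hat X_n}\big)\le CK_2\,\rho(X_n,\hat X_n)$.

The range cannot be enlarged, even to its endpoint.

**Proposition 6.** For every $\gamma\in(0,1]$, there is a strongly convex loss with $d=1$ satisfying Assumptions 1 and 2 such that, for every $n$, the invariant laws of some pair of neighbors have $\mathcal W_p=\infty$ for all $p\ge\alpha/\gamma$.

In particular, the tail exponent of $Z$ is optimal when $\gamma>0$. The order $1/n$ is attained by $f(\theta,x)=\theta^2/2-x\theta$, whose invariant laws are translates of each other.

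### 3.4 Discrete-Time Dynamics

Consider the Euler–Maruyama scheme
$$\theta_{k+1}=\theta_k-\eta\nabla\hat F(\theta_k,X_n)+\mathrm L^\alpha_{(k+1)\eta}-\mathrm L^\alpha_{k\eta},\tag{7}$$
with $0<\eta\le\eta_0:=\min\{1/(8L),\,m/(2L^2)\}$.

**Theorem 7.** For every $N\in\{0,1,\dots,\infty\}$, Theorem 3 holds for the law of the $N$-th iterate of (7), with $t=N\eta$ and with constants independent of $\eta$. Corollaries 4 and 5 hold for (7) as well.

## 4 Conclusion

On dissipative losses, heavy-tailed gradient dynamics have a realization with the same form of pathwise stability as on strongly convex losses. The only obstruction to higher Wasserstein exponents is the growth of the gradient's sensitivity to the data, and the threshold is $p=\alpha/\gamma$.

**Future directions.** It would be useful to know how the best constants depend on the dimension. Our proof uses globally Lipschitz log-densities, so the Gaussian case needs a different argument.

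## Appendix A. Background on Drifts and Hybrid Chains

Let $\mathcal B$ be the convex set of $C^2$ vector fields $b$ with $|b(0)|\le B$, $|\nabla b|\le L$, $|\nabla^2b|\le M$ and
$$(b(z)-b(z'))\cdot(z-z')\le-m|z-z'|^2+K.$$
It contains every drift $-\nabla\hat F(\cdot,X_n)$. With a standard Gaussian vector $G$ and $R^2=1+K/m$, split $b\in\mathcal B$ as
$$b=a+g,\qquad a(z)=\mathbb E\,b(z+RG).$$
By Lemma 10, $a$ is contractive with rate $\kappa=m/4$ and $g$ is bounded.

A *schedule* is a deterministic sequence $s_k\in[0,1]$. It defines the *hybrid chain*
$$Y_{k+1}=Y_k+\eta c_k(Y_k)+\mathrm L^\alpha_{(k+1)\eta}-\mathrm L^\alpha_{k\eta},\qquad c_k=a+s_kg,\qquad Y_0=w.$$
The schedule $s\equiv1$ gives the Euler scheme with drift $b$. We write $P_{i,k}$ for the transition operators, $q_{i,k}$ for their densities, and $\psi_{i,k}$ for the corresponding noiseless maps. All estimates are uniform in the schedule, in $b\in\mathcal B$, in $\eta\le\eta_0$ and in $\gamma\in[0,2]$. The larger range of $\gamma$ is used for compactness.

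Given $b,\hat b\in\mathcal B$, put $u=\hat b-b$. A dot denotes the derivative in $\epsilon$ along $b+\epsilon u$, $0\le\epsilon\le1$. For densities and expectations, it denotes the almost everywhere derivative of a Lipschitz function of $\epsilon$.

Finally, set $j=\lceil1/\eta\rceil$ and $\Lambda=\langle w\rangle+\langle y\rangle$. Fix a smooth probability density $\varphi$ supported in the unit ball.

## Appendix B. Proofs of Main Results

### B.1 Proofs of Theorems 3 and 7

By Assumption 1, the drifts of two datasets satisfy $\|b-\hat b\|_\gamma\le K_2\rho$. Both theorems therefore follow from the next statement, in which $\eta=0$ stands for the SDE.

**Theorem 8 (general form).** Let $\eta\in[0,\eta_0]$ and $t\in[0,\infty]$, where a finite $t$ is a multiple of $\eta$ if $\eta>0$. There are $Z\ge1$ with $\mathbb P(Z>r)\le Cr^{-\alpha}$ and a random field $\Theta$ on $\mathbb R^d\times\mathcal B$ such that $\Theta(w,b)$ has the time-$t$ law of the dynamics with drift $b$ started at $w$. For every seed and all $w,\hat w,b,\hat b$ and $\gamma\in[0,2]$,
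$$\begin{aligned}|\Theta(w,b)|&\le C(Z+e^{-\lambda t}|w|),\\ |\Theta(w,b)-\Theta(\hat w,b)|&\le Ce^{-\lambda t}|w-\hat w|,\\ |\Theta(w,b)-\Theta(w,\hat b)|&\le C\|b-\hat b\|_\gamma(Z+e^{-\lambda t}|w|)^\gamma.\end{aligned}\tag{8}$$

We first construct the map for one block of steps.

**Proposition 9.** Let $\eta>0$, $1\le t=N\eta\le T$ and $\zeta=1+\sup_{s\le t}|\mathrm L_s^\alpha|$. There is a field $\Phi(w,b)$, determined by the noise on $[0,t]$, that has the law of the $N$-th Euler iterate and satisfies
$$|\Phi(w,b)-\Phi(\hat w,b)|\le Ce^{-\lambda t}|w-\hat w|,\tag{9}$$
$$|\Phi(0,b)|\le C_T\zeta,\qquad|\Phi(w,b)-\Phi(w,\hat b)|\le C_T\|u\|_\gamma(|w|+\zeta)^\gamma.\tag{10}$$

It is essential that the constants in (9) do not depend on $T$.

*Proof.* **Step 1: the reference chain.** For real $\tau\in[j,N]$, let $Y^\tau$ be the hybrid chain with schedule $s_k=\min\{1,(\tau-k)_+\}$. Then $Y^N$ is the Euler scheme. The reference chain $\bar Y=Y^j$ uses drift $b$ for $j$ steps and drift $a$ afterwards. Let $q(y)$ and $\bar q(y)$ be the densities of $Y_N^N$ and $\bar Y_N$; both depend on $(w,b)$.

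Lemma 10 gives
$$|\nabla_w\bar Y_N|\le Ce^{-\kappa t}.\tag{11}$$
For every hybrid chain, Lemma 10 and the discrete Gronwall inequality give
$$\max_{i\le N}\langle Y_i\rangle\le C_T(|w|+\zeta),\qquad\max_{i\le N}|\dot Y_i|\le C_T\|u\|_\gamma\Sigma,\qquad\Sigma:=\eta\sum_{i<N}\langle Y_i\rangle^\gamma.\tag{12}$$
Thus $\bar Y_N$ satisfies (9) and (10). It remains to correct its law from $\bar q$ to $q$.

**Step 2: a flux from $\bar q$ to $q$.** For $\tau\in(k,k+1)$ we have $\partial_\tau Y_N^\tau=\eta U^\tau$, where
$$U^\tau=\big(I+\eta\nabla a(Y_{N-1}^\tau)\big)\cdots\big(I+\eta\nabla a(Y_{k+1}^\tau)\big)\,g(Y_k^\tau),\qquad|U^\tau|\le Ce^{-\kappa(t-\eta\tau)}.\tag{13}$$
Define
$$J_0(y)=\eta\int_j^N\mathbb E\big[U^\tau\varphi(y-Y_N^\tau)\big]\,d\tau.$$
By the chain rule,
$$\operatorname{div}J_0=-\int_j^N\partial_\tau\mathbb E\,\varphi(y-Y_N^\tau)\,d\tau=\varphi*(\bar q-q).$$
To remove the convolution, put
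$$\mathcal Kh(y)=\int z\,\varphi(z)\int_0^1h(y-\sigma z)\,d\sigma\,dz.$$
For $h\in C^1$ we have $\operatorname{div}\mathcal Kh=h-\varphi*h$. Hence $J=J_0+\mathcal K(\bar q-q)$ satisfies
$$\operatorname{div}J=\bar q-q.\tag{14}$$

**Step 3: pointwise bounds.** We claim that each $A\in\{q,\bar q,J\}$ satisfies
$$|A|+|\nabla_yA|\le Cq,\qquad|\nabla_wA|\le Ce^{-\lambda t}q,\qquad|\dot A|\le C_T\|u\|_\gamma\Lambda^\gamma q.\tag{15}$$
For $q$ and $\bar q$, this follows from Lemmas 11(i), 12 and 13(ii). Both $q$ and $\Lambda$ vary by at most a constant factor on unit balls in $y$, so (15) also holds for $\mathcal K(\bar q-q)$. It remains to treat $J_0$.

Lemmas 11(i) and 12(i) give
$$\mathbb P(|Y_N^\tau-y|\le1)\le Cq(y).$$
Together with (13), this proves the first bound.

For the second, let $k=\lfloor\tau\rfloor\ge j$. By the Markov property,
$$\mathbb E[U^\tau\varphi(y-Y_N^\tau)]=\int q_{0,k}(w,z)\,\mathbb E[U^\tau\varphi(y-Y_N^\tau)\mid Y_k^\tau=z]\,dz,$$
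and the conditional expectation does not depend on $w$. By Lemma 12(ii) and (13), the $w$-gradient is at most $Ce^{-\lambda\eta\tau}e^{-\kappa(t-\eta\tau)}q(y)$. We may take $\lambda\le\kappa/2$. Integration against $\eta\,d\tau$ then gives the second bound.

For the third, differentiate along each noise path. Each matrix in (13) has norm at most one, and its derivative is $\eta(\nabla\dot a(Y_i^\tau)+\nabla^2a(Y_i^\tau)\dot Y_i^\tau)$. Lemma 10, the bound $|\nabla g|\le2L$ and (12) yield
$$\big|\partial_\epsilon[U^\tau\varphi(y-Y_N^\tau)]\big|\le C_T\|u\|_\gamma\big(\Sigma+\langle Y_k^\tau\rangle^\gamma\big)\mathbf 1_{\{|Y_N^\tau-y|\le1\}}.$$
By Lemma 13(i), the expectation of the right side is at most $C_T\|u\|_\gamma\Lambda^\gamma q(y)$. Fubini's theorem completes the proof of (15).

**Step 4: the correction.** For $\sigma\in[0,1]$, set
$$q_\sigma=(1-\sigma)\bar q+\sigma q,\qquad v_\sigma=J/q_\sigma.$$
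Lemma 12(i) gives $q_\sigma\ge q/C$. The quotient rule and (15) imply
$$|v_\sigma|+|\nabla_yv_\sigma|\le C,\qquad|\nabla_wv_\sigma|\le Ce^{-\lambda t},\qquad|\dot v_\sigma|\le C_T\|u\|_\gamma\Lambda^\gamma.$$
Let $y_\sigma$ be the flow of this $C^1$ field and $\mathcal T_{w,b}$ its time-one map. By (14), $\partial_\sigma q_\sigma+\operatorname{div}(q_\sigma v_\sigma)=0$. Liouville's formula shows that $q_\sigma(y_\sigma)\det\nabla y_\sigma$ is constant in $\sigma$. Thus $\mathcal T_{w,b}$ pushes $\bar q$ forward to $q$.

We have $|\mathcal T_{w,b}(y)-y|\le C$, and Gronwall's inequality gives
$$|\mathcal T_{w,b}(y)-\mathcal T_{\hat w,b}(\hat y)|\le C|y-\hat y|+Ce^{-\lambda t}|w-\hat w|,$$
$$|\mathcal T_{w,b}(y)-\mathcal T_{w,\hat b}(y)|\le C_T\|u\|_\gamma\Lambda^\gamma.$$
By (11) and (12), $\Phi(w,b)=\mathcal T_{w,b}(\bar Y_N)$ has all the required properties. ∎

*Proof of Theorem 8.* **Finitely many Euler steps.** Choose a constant $T_1\ge1$ such that the factor in (9) is at most $\frac12$ for $t\ge T_1$. Let $N_1=\lceil T_1/\eta\rceil$ and write $t/\eta=N_0+\nu N_1$ with $0\le N_0<N_1$.

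Let $\Phi_0$ be the ordinary Euler map for the first $N_0$ steps. It is $C$-Lipschitz in $w$ and satisfies (10). For the following $\nu$ blocks, take the maps $\Phi_1,\dots,\Phi_\nu$ of Proposition 9 with $T=T_1+1$. Let $\zeta_i$ be the noise variable of block $i$, and define
$$\Theta_{-1}=w,\qquad\Theta_i=\Phi_i(\Theta_{i-1},b),\qquad Z=\max_{0\le i\le\nu}2^{(i-\nu)/4}\zeta_i.$$
The blocks are independent, so $\Theta=\Theta_\nu$ has the correct law. We have $Z\ge1$, and (3) with a union bound gives $\mathbb P(Z>r)\le Cr^{-\alpha}$.

The map $\Theta$ is $C2^{-\nu}$-Lipschitz in $w$. With $V=Z+2^{-\nu/4}|w|$, induction on $i$ gives
$$|\Theta_i|+|\Theta_{i-1}|+\zeta_i\le C\Big(2^{-i}|w|+\sum_{l\le i}2^{l-i}\zeta_l\Big)\le C2^{(\nu-i)/4}V.$$
The differences $\delta_i=|\Theta_i(w,b)-\Theta_i(w,\hat b)|$ satisfy $\delta_{-1}=0$ and, for $\gamma\le2$,
$$\delta_i\le\tfrac12\delta_{i-1}+C\|u\|_\gamma2^{(\nu-i)/2}V^\gamma.$$
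Summing the geometric series gives $\delta_\nu\le C\|u\|_\gamma V^\gamma$. Since $\nu\ge t/(T_1+1)-1$, this proves (8).

**Passing to limits.** The fields in $\mathcal B$ are uniformly Lipschitz and have uniformly linear growth. Hence $\mathcal B$ is totally bounded for the weighted norm $\|\cdot\|_2$. Let $\mathcal C$ be the Polish space of maps $\mathbb R^d\times\mathcal B\to\mathbb R^d$ that are uniformly continuous on bounded sets, with uniform convergence on bounded sets.

The pairs $(Z,\Theta)\in[1,\infty)\times\mathcal C$ satisfying (8) form a closed set $\mathcal C_t$. These sets decrease in $t$, and $\mathcal C_\infty=\bigcap_{t<\infty}\mathcal C_t$. By (8) with $\gamma=2$ and the Arzelà–Ascoli theorem, $\mathcal C_0\cap\{Z\le r\}$ is compact. The laws constructed above are therefore tight. Weak limits preserve the tail bound and membership in the closed sets $\mathcal C_t$. Evaluation at $(w,b)$ is continuous, so the marginal laws also pass to the limit.

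For the SDE at a time $0<t<\infty$, take $\eta=t/N$ and let $N\to\infty$ along a subsequence. The Euler scheme converges to the SDE because the drift is Lipschitz. The case $t=0$ is trivial.

For either dynamics, (8) now shows that the time-$t$ kernel is a strict $\mathcal W_1$-contraction on laws with finite mean when $t$ is large. Thus the laws from all initial points converge to a unique invariant law. A subsequential limit as $t\to\infty$ proves the stationary case. ∎

### B.2 Proof of Corollary 4

Fix the seed and a point $x_0\in\mathcal X$. The loss $\ell(\theta,x)=f(\theta,x)-f(\theta,x_0)$ has the same generalization gap as $f$.

By (4), all outputs lie in the ball of radius $CZ$. On this ball, Assumption 1 makes $\ell$ Lipschitz with constant $CK_2DZ^\gamma$. By (6), the outputs for neighbors differ by at most $\Delta=CK_2DZ^\gamma/n$. The algorithm $X_n\mapsto\Theta(X_n)$ is therefore $C(K_2D)^2Z^{2\gamma}/n$-uniformly stable for $\ell$, which proves the first claim.

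The Efron–Stein inequality, summed over coordinates, gives $\mathbb E|\Theta(X_n)-\Theta(X_n')|^2\le n\Delta^2$. The distance $|\Theta(X_n)-\Theta(X_n')|$ changes by at most $\Delta$ when one of its $2n$ arguments changes. McDiarmid's inequality proves the second claim. ∎

### B.3 Proof of Proposition 6

Take $\mathcal X=[0,\frac12]$ and
$$f(\theta,x)=\frac{\theta^2}2-x\int_0^\theta\langle z\rangle^\gamma dz.$$
Then $f''\in[\frac12,\frac32]$ and both assumptions hold. Let $X_n=(0,\dots,0)$ and $\hat X_n=(\frac12,0,\dots,0)$. Run both SDEs from $0$ with the same noise. Their difference is
$$\hat\theta_t-\theta_t=\frac1{2n}\int_0^te^{s-t}\langle\hat\theta_s\rangle^\gamma ds\ge0.$$

For $t,r\ge2$, consider the event
$$\theta_{t-1}\in[6r,7r],\qquad\sup_{t-1\le s\le t}|\mathrm L_s^\alpha-\mathrm L_{t-1}^\alpha|\le1.$$
The variable $\theta_{t-1}$ is symmetric stable, with scale bounded above and below. By (2), (3) and independence, the event has probability at least $cr^{-\alpha}$ for some $c>0$. On it, $\theta_s\in[r,8r]$ for all $s\in[t-1,t]$, and so $\hat\theta_t-\theta_t\ge r^\gamma/(4n)$.

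Apply the increasing function $h(z)=\min\{(z-r)_+,8r\}$ and let $t\to\infty$. The invariant laws satisfy
$$\hat\mu(h)-\mu(h)\ge cr^{\gamma-\alpha}/(4n).$$
Now let $(U,\hat U)$ be any coupling of $\mu$ and $\hat\mu$, and let $p=\alpha/\gamma$. By (4), $\mathbb P(\hat U>r)\le Cr^{-\alpha}$. Hölder's inequality gives
$$\hat\mu(h)-\mu(h)\le\mathbb E\big[|U-\hat U|\mathbf 1_{\{\hat U>r\}}\big]\le Cr^{\gamma-\alpha}\big\|(U-\hat U)\mathbf 1_{\{\hat U>r\}}\big\|_{L^p}.$$
The last norm therefore does not tend to zero as $r\to\infty$. Hence $U-\hat U\notin L^p$, and the same holds for every larger $p$. ∎

## Appendix C. Technical Lemmas

**Lemma 10.** We have $|g|\le C$, $|I+\eta\nabla a|\le e^{-\kappa\eta}$ and
$$\|\dot a\|_\gamma+\|\nabla\dot a\|_\gamma+\|\dot g\|_\gamma\le C\|u\|_\gamma.$$
Every hybrid drift satisfies $|c_k(0)|\le C$, $|\nabla c_k|\le L$ and $|\nabla^2c_k|\le M$. There is a constant $H\ge1$ such that any two hybrid chains with the same $b$ and the same noise satisfy
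$$|Y_k-Y_k'|\le e^{-\kappa\eta(k-i)}|Y_i-Y_i'|+H,\qquad i\le k.\tag{16}$$

*Proof.* Clearly $|g|\le LR\sqrt d$. The bounds on $c_k=(1-s_k)a+s_kb$ follow by averaging. The bounds on $\dot a$ and $\dot g=u-\dot a$ follow from
$$\dot a(z)=\mathbb Eu(z+RG),\qquad\nabla\dot a(z)=R^{-1}\mathbb E[u(z+RG)G^\top].$$

For a unit vector $e$, let $G'=G-2(G\cdot e)e$, which has the law of $G$. Gaussian integration by parts and symmetrization give
$$e\cdot\nabla a(z)e=\frac{\mathbb E\big[(RG-RG')\cdot(b(z+RG)-b(z+RG'))\big]}{4R^2}\le-m+\frac K{4R^2}\le-\frac m2.$$
Thus $|I+\eta\nabla a|^2\le1-\eta m+\eta^2L^2\le1-\eta m/2$. It follows that $|Y_{k+1}-Y_{k+1}'|\le e^{-\kappa\eta}|Y_k-Y_k'|+C\eta$, and summation proves (16). ∎

**Lemma 11.** Let $t=(k-i)\eta>0$. The density $q_{i,k}(w,y)$ is positive and $C^1$, and:

(i) $|\nabla_wq_{i,k}|+|\nabla_yq_{i,k}|\le C(1+t^{-1/\alpha})q_{i,k}$;

(ii) for $t\le T$, $q_{i,k}(w,y)\asymp\varrho_t(y-\psi_{i,k}(w))$, with constants depending on $T$.

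*Proof.* We may take $i=0$. First suppose $t\le t_0:=1/(4L)$. Use $\mathrm L^\alpha=W\circ S$ and put $s=S_t$, $V=W(s)$ and $r_l=S_{l\eta}/s$. Then
$$\mathrm L_{l\eta}^\alpha=r_lV+\sqrt s\,\beta(r_l),$$
where $\beta$ is a standard Brownian bridge independent of $(S,V)$. Given $S$, the vector $V$ has the $N(0,sI)$ density $\phi_s$. Let $\beta_*=\sup|\beta|$.

Given $(S,\beta)$, write $Y_k=\Gamma(w,V)$. The matrix $\partial_V\Gamma$ is a convex combination, with weights $r_l-r_{l-1}$, of products of at most $k$ matrices of the form $I+\eta\nabla c$. Hence
$$|\partial_V\Gamma-I|\le e^{Lt}-1<\tfrac12,$$
and $\Gamma(w,\cdot)$ is a diffeomorphism of $\mathbb R^d$. Gronwall's inequality bounds the first and second derivatives of $\Gamma$ by $C$. It also gives $|\Gamma(w,0)-\psi_{0,k}(w)|\le2\sqrt s\,\beta_*$.

Let $v$ solve $\Gamma(w,v)=y$, and put $z=y-\psi_{0,k}(w)$. Then
$$q_{0,k}(w,y)=\mathbb E\frac{\phi_s(v)}{\det\partial_V\Gamma(w,v)},\qquad|v|\le2|z|+4\sqrt s\,\beta_*,\qquad|z|^2\le5|v|^2+8s\beta_*^2.$$
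The determinant is bounded above and below. The $(w,y)$-gradient of the integrand is at most
$$C(1+|v|/s)\phi_s(v)\le C(1+s^{-1/2})s^{-d/2}e^{-|v|^2/(4s)}.$$
Fix $\delta\in(0,\frac1{20}]$ with $\mathbb Ee^{8\delta\beta_*^2}<\infty$. Then $e^{-|v|^2/(4s)}\le e^{-\delta|z|^2/s}e^{8\delta\beta_*^2}$. Integrating over $\beta$, and restricting to $\{\beta_*\le1\}$ for the lower bound, gives
$$C^{-1}\mathbb E\big[s^{-d/2}e^{-4|z|^2/s}\big]\le q_{0,k}\le C\,\mathbb E\big[s^{-d/2}e^{-\delta|z|^2/s}\big],$$
$$|\nabla q_{0,k}|\le C\,\mathbb E\big[(s^{-d/2}+s^{-(d+1)/2})e^{-\delta|z|^2/s}\big].$$
Up to constants and dilations, these expectations are stable densities in dimensions $d$ and $d+1$. Their finiteness at $z=0$ justifies differentiation under the expectation. Now (2) proves both claims for $t\le t_0$.

For $t>t_0$, cut the time interval at grid points into pieces with lengths in $[t_0/4,t_0]$ and use the Chapman–Kolmogorov equation. Differentiating the first or the last factor proves (i), with a constant independent of $t$.

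For (ii), the maps $\psi_{i,k}$ are bijections with bi-Lipschitz constant at most $e^{2LT}$. By (2),
$$\varrho_{t'}(y-\psi_{l,k}(z))\asymp\varrho_{t'}(\psi_{l,k}^{-1}(y)-z).$$
Induction on the number of pieces, using $\varrho_{t'}*\varrho_{t''}=\varrho_{t'+t''}$, proves (ii). ∎

**Lemma 12.** Let $k\eta\ge1$.

(i) The densities of two hybrid chains with the same $b$ satisfy $q_{0,k}(w,y)\le Cq_{0,k}'(w,y)$.

(ii) $|\nabla_wq_{0,k}(w,y)|\le Ce^{-\lambda k\eta}q_{0,k}(w,y)$.

*Proof.* (i) By Lemma 11(i), both log-densities are $C$-Lipschitz in $y$. With (16),
$$q_{0,k}(w,y)\le C\,\mathbb P(|Y_k-y|\le1)\le C\,\mathbb P(|Y_k'-y|\le1+H)\le Cq_{0,k}'(w,y).$$

(ii) For bounded continuous $h$, define the local oscillation
$$\Omega h(z)=\sup_{|z'-z|\le4H}|h(z')-h(z)|.$$
Let $l$ be the least integer with $l\eta\ge\max\{1,\kappa^{-1}\log4\}$, and let $P=P_{i,i+l}$ for any $i$. We first show that, for a constant $\delta\in(0,1)$,
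$$\Omega(Ph)\le(1-\delta)P(\Omega h).\tag{17}$$

Fix $|z-z'|\le4H$, and put $\pi=P(z,\cdot)$ and $\pi'=P(z',\cdot)$. By (16), there is a Markov kernel $Q$ that moves points by at most $2H$ and satisfies $\pi Q=\pi'$. By Lemma 11(i), the ratio $\chi=d\pi/d\pi'$ is bounded by a constant $C_1$. Set $\delta=1/(1+C_1)$ and
$$Q'(y,\cdot)=(1-\delta-\delta\chi(y))\,\mathrm{Id}(y,\cdot)+\delta\chi(y)\,Q(y,\cdot),$$
where $\mathrm{Id}$ is the identity kernel. This kernel is nonnegative and has mass $1-\delta$. Moreover,
$$\pi QQ'=\pi'Q'=(1-\delta)\pi'-\delta\pi+\delta\pi Q=\pi'-\delta\pi.$$
Consequently,
$$\pi'(h)-\pi(h)=\int\pi(dy)\int QQ'(y,dy')\big(h(y')-h(y)\big).$$
The kernel $QQ'$ has mass $1-\delta$ and moves points by at most $4H$. This proves (17).

If $k<2j$, the claim follows from Lemma 11(i). Otherwise write $k=j+\nu l+i$ with $j\le i<j+l$. By Lemma 11(i), the function $h_0=q_{k-i,k}(\cdot,y)$ satisfies $\Omega h_0\le Ch_0$. Applying (17) $\nu$ times shows that $h=q_{j,k}(\cdot,y)$ satisfies
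$$\Omega h\le C(1-\delta)^\nu h.$$

We have $|\nabla(\varphi*h)|\le C\Omega h$ and $|h-\varphi*h|\le\Omega h$. Differentiate $P_{0,j}(\varphi*h)$ along each noise path, using $|\nabla_wY_j|\le e^{2L}$. Differentiate $P_{0,j}(h-\varphi*h)$ using Lemma 11(i). Together these give
$$|\nabla_wq_{0,k}|=|\nabla P_{0,j}h|\le CP_{0,j}(\Omega h)\le C(1-\delta)^\nu q_{0,k}.$$
Since $\nu\ge k\eta/C-C$, the claim follows. ∎

**Lemma 13.** Let $1\le N\eta\le T$ and $\gamma\in[0,2]$.

(i) For $0\le k\le N$, $\mathbb E[\langle Y_k\rangle^\gamma\mid Y_N=y]\le C_T\Lambda^\gamma$.

(ii) $|\dot q_{0,N}(w,y)|\le C_T\|u\|_\gamma\Lambda^\gamma q_{0,N}(w,y)$.

*Proof.* (i) The cases $k=0$ and $k=N$ are trivial. For the others, the maps $\psi_{i,k}$ are bi-Lipschitz and $|\psi_{i,k}(0)|\le C_T$. Lemma 11(ii) therefore gives a constant $A_T$ such that
$$q_{0,N}(w,y)\ge C_T^{-1}\Lambda^{-d-\alpha},\qquad q_{k,N}(z,y)\le C_T\langle z\rangle^{-d-\alpha}\quad\text{for }|z|\ge A_T\Lambda.$$
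Split $\int q_{0,k}(w,z)\langle z\rangle^\gamma q_{k,N}(z,y)\,dz$ at $|z|=A_T\Lambda$. The inner part is at most $C_T\Lambda^\gamma q_{0,N}$. Since $\gamma<d+\alpha$, the outer part is at most $C_T\Lambda^{\gamma-d-\alpha}\le C_T\Lambda^\gamma q_{0,N}$.

(ii) The one-step density is $q_{k,k+1}(z,z')=\varrho_\eta(z'-z-\eta c_k(z))$. Hence
$$\dot q_{k,k+1}=\eta\big[(I+\eta\nabla c_k(z))^{-1}\dot c_k(z)\big]\cdot\nabla_zq_{k,k+1}.$$
Apply the product rule in the Chapman–Kolmogorov integral. Lemma 11(i) and part (i) give absolute integrability uniformly in $\epsilon$, so Fubini's theorem yields
$$\dot q_{0,N}(w,y)=\eta\sum_{k<N}\mathbb E\Big[(I+\eta\nabla c_k(Y_k))^{-1}\dot c_k(Y_k)\cdot\nabla_zq_{k,N}(Y_k,y)\Big].$$
Using Lemma 10, Lemma 11(i) and part (i), we obtain
$$|\dot q_{0,N}|\le C_T\|u\|_\gamma\Lambda^\gamma q_{0,N}\cdot\eta\sum_{i=1}^N\big(1+(i\eta)^{-1/\alpha}\big).$$
The last factor is at most $\int_0^T(1+s^{-1/\alpha})\,ds$, which is finite because $\alpha>1$. ∎
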